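\documentclass[aps,pre,amssymb]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Flat-to-flat non-intersecting Brownian bridges:\\ a short proof along real characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ non-intersecting Brownian bridges whose final positions are equally spaced. Grela, Majumdar and Schehr showed, under a self-averaging assumption, that their large $N$ Green's function solves the inviscid Burgers' equation, and deduced the density and its edges when the initial positions are equally spaced too. We give a short proof that does not need this assumption. In exponential coordinates the Green's function is real, bounded and monotone on the negative axis. Along a straight line in this region, its deviation from its initial value obeys an exact finite $N$ equation with a restoring drift and a noise of order $1/N$. This single equation gives concentration, convergence and the solution of Burgers' equation, whenever the initial empirical measures converge weakly to a probability measure. In the flat-to-flat case, we then obtain the limiting density in parametric form at every intermediate time, together with its edges.
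\end{abstract}

\maketitle

\section{Introduction}

A Brownian particle conditioned to arrive at $b$ at time $t_f$ moves like a free particle pushed by the force $(b-x)/(t_f-t)$. This is the most familiar example of a conditioning that can be traded for a drift \cite{Doob,MO}. A many-body example is the vicious Brownian bridge (VBB). It consists of $N$ independent Brownian bridges $\lambda_i(t)$ with diffusion constant $D=1/(2N)$, going from $a_1<\dots<a_N$ at $t=0$ to $b_1<\dots<b_N$ at $t=t_f$, and conditioned never to meet. How are these particles distributed at an intermediate time, when $N$ is large?

Grela, Majumdar and Schehr \cite{GMS} answered this question for the flat final configuration $b_i=(i-1)/N$. From an effective Langevin equation they derived a partial differential equation for the averaged characteristic polynomial. They applied a Cole--Hopf transformation, assumed that the average and the logarithm can be exchanged, and discarded a small negative viscosity. They then solved the resulting Burgers' equation by complex characteristics.

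The usual rigorous route to such limits \cite{RS} has three steps: tightness of the measure-valued process, identification of its limit points, and uniqueness for the limiting equation. Li, de Dios Pont, Nica and Roy \cite{LDNR} recently followed it for the closely related geometric Dyson Brownian motion, and used real characteristics in the uniqueness step.

In this paper we replace these steps by one application of It\^o's formula, along a real characteristic and at finite $N$. Following a finite $N$ Green's function along characteristics is a known method \cite{HL,vSW}. What makes it so short here is a sign: on the negative axis the nonlinear term pulls the error back to zero, so it does not have to be estimated.

To state the results we use the variables of Ref.~\cite{GMS},
\begin{equation}\label{variables}
r=t_f-t\;,\qquad \theta=\frac{t}{r}\;,\qquad x_i=e^{\lambda_i/r}\;,\qquad T=e^{-1/t_f}\;.
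\end{equation}
The empirical measure $\mu_{N,t}=\frac1N\sum_i\delta_{\lambda_i(t)}$ has the (unaveraged) Green's function
\begin{equation}\label{green}
G_N(y;\theta)=\frac{1}{Nt_f}\sum_{i=1}^N\frac{e^y}{e^y-x_i}=\frac1{t_f}\int\frac{\mu_{N,t}(d\lambda)}{1-e^{\lambda/r-y}}\;.
\end{equation}
It is holomorphic in the strip $\Sigma=\{0<\im y<2\pi\}$, that is, for $w=e^y\notin[0,\infty)$. For $0<t<t_f$ we also set $\kappa=2t/t_f-1\in(-1,1)$ and
\begin{equation}\label{Phi}
A=\frac{\cos\kappa\phi}{\cos\phi}\;,\quad B=\frac{\sin\kappa\phi}{\sin\phi}\;,\quad S=\sqrt{\frac{T^{-1}-A^2}{A^2-B^2}}\;,\quad
\Phi(\phi)=\arcsinh S-\kappa\arcsinh\big(\sqrt T\,BS\big)\;,
\end{equation}
with $B=\kappa$ at $\phi=0$. On $[0,\pi/2)$ we have $|B|<1$, while $A$ increases from $1$ to $\infty$ because $(\ln A)'=\tan\phi-\kappa\tan\kappa\phi$. Let $\phi_*$ be the point where $A=T^{-1/2}$. Then $\Phi$ is continuous on $[0,\phi_*]$, positive on $[0,\phi_*)$, and $\Phi(\phi_*)=0$.

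\medskip
\noindent{\bf Theorem.} {\it
(i) For any $N$ and any strictly ordered $\vec a$, $\vec b$, the VBB has the law of the Dyson Brownian bridge (DBB) with $\beta=2$. If $b_i=(i-1)/N$, then for $0\le t<t_f$
\begin{equation}\label{langevin}
d\lambda_i=\Big[-\frac{\lambda_i}{r}+\frac1{Nr}\sum_{j(\ne i)}\frac{x_i}{x_i-x_j}\Big]dt+\frac{dW_i}{\sqrt N}\;,
\end{equation}
where the $W_i$ are independent standard Brownian motions.

(ii) Let $b_i=(i-1)/N$, and let $\frac1N\sum_i\delta_{a_i}$ converge weakly to a probability measure $\mu_0$ on $\mathbb R$. For each $0\le t<t_f$, $\mu_{N,t}$ converges weakly, almost surely and on average, to a deterministic probability measure $\mu_t$. Both $G_N$ and its average converge on $\Sigma$ to the Green's function $G$ of $\mu_t$. With $G_0=G(\,\cdot\,;0)$, one has everywhere in $\Sigma$
\begin{equation}\label{burgers}
\partial_\theta G+G\,\partial_yG=0\;,\qquad G(y;\theta)=G_0\big(y-\theta\,G(y;\theta)\big)\;.
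\end{equation}

(iii) Let $a_i=b_i=(i-1)/N$ and $0<t<t_f$. Then $H=e^{-G}$ satisfies, with $H^\theta=e^{-\theta G}$,
\begin{equation}\label{Heq}
w\,H^\theta\,(T-H)=1-H\;.
\end{equation}
The measure $\mu_t$ has a continuous density $\rho(\lambda;t)$, which is positive exactly between the edges
\begin{equation}\label{edges}
\lambda_\pm(t)=\tfrac12\pm t_f\,\Phi(0)\;.
\end{equation}
The function $\Phi$ is strictly decreasing, and between the edges
\begin{equation}\label{density}
\big|\lambda-\tfrac12\big|=t_f\,\Phi\big(\tfrac\pi2\,\rho(\lambda;t)\big)\;.
\end{equation}}

Parts (i) and (ii) and Eqs.~\eqref{Heq} and \eqref{edges} are the results of Ref.~\cite{GMS}, with almost sure convergence added. Equation \eqref{density} covers all times, while the explicit densities of Ref.~\cite{GMS} concern $t_f/2$, $t_f/3$, $t_f/4$ and their mirror images. Throughout, the large $N$ density means the density of the weak limit, which is the quantity that the Green's function determines.

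The paper is arranged in the order of the theorem. Section~\ref{sec:langevin} proves (i) by the classical Doob transform. Section~\ref{sec:burgers} contains the main argument and proves (ii). Section~\ref{sec:flat} proves (iii) and recovers the densities at the special times and the moments. Section~\ref{sec:other} compares the proof with other approaches, and Section~\ref{sec:summary} concludes.

\section{The VBB, the DBB and their Langevin equation}\label{sec:langevin}

Take $N$ free Brownian motions started at $\vec a$, with propagator $p_r(\lambda)=\sqrt{N/(2\pi r)}\,e^{-N\lambda^2/(2r)}$, and let $\tau$ be their first collision time. We use two classical facts.
\begin{itemize}
\item The Karlin--McGregor formula \cite{KM}: the density for going from $\vec\lambda$ to $\vec b$ (both ordered) in a time $r$ without a collision is $\det[p_r(b_j-\lambda_i)]$.
\item Girsanov's theorem \cite[Ch.~VIII, \S1]{RY}, in the following form. Let $h(t,\vec\lambda)$ be smooth, positive for ordered $\vec\lambda$ and zero at collisions, and suppose that
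\begin{equation}\label{doob}
Z_t={\bf 1}_{\tau>t}\;\frac{h(t,\vec\lambda(t))}{h(0,\vec a)}
\end{equation}
is a martingale. Under the law with density $Z_t$, one has $d\lambda_i=N^{-1}\partial_{\lambda_i}\ln h\,dt+N^{-1/2}dW_i$.
\end{itemize}

First choose $h=\Delta(\vec\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$, as in Ref.~\cite{Grabiner}. This is a harmonic polynomial, so $Z_t$ is a martingale. The drift is $N^{-1}\sum_{j(\ne i)}(\lambda_i-\lambda_j)^{-1}$, which defines Dyson's Brownian motion with $\beta=2$ \cite{Dyson}. The DBB is this process conditioned on $\vec\lambda(t_f)=\vec b$. Once the end point is fixed, $Z_{t_f}$ is a constant multiple of ${\bf 1}_{\tau>t_f}$. Hence the DBB and the VBB have the same law.

Next, by the Markov property and the Karlin--McGregor formula, the law of the VBB up to time $t<t_f$ has the density \eqref{doob} with $h=\det[p_r(b_j-\lambda_i)]$. Being a density process, $Z_t$ is a martingale. For $b_j=(j-1)/N$ we have $e^{N\lambda_ib_j/r}=x_i^{j-1}$. Up to a factor independent of $\vec\lambda$, therefore,
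\[
h\propto e^{-N\sum_i\lambda_i^2/(2r)}\,\Delta(\vec x)\;.
\]
Differentiating $\ln h$ gives Eq.~\eqref{langevin}, and (i) is proved.

In the variables $\ln x_i=\lambda_i/r$ the first term of the drift cancels. Since $d\theta=t_f\,dt/r^2$, we get
\begin{equation}\label{langevinx}
d\ln x_i=\epsilon\sum_{j(\ne i)}\frac{x_i}{x_i-x_j}\,d\theta+\sqrt\epsilon\;d\tilde W_i\;,\qquad \epsilon=\frac1{Nt_f}\;.
\end{equation}
Here $d\tilde W_i=\sqrt{t_f}\,dW_i/r$ defines independent standard Brownian motions in the time $\theta$.

\section{Burgers' equation via real characteristics}\label{sec:burgers}

\subsection{An exact equation at finite $N$}

We restrict the Green's function to the middle line $y=\eta+i\pi$ of the strip, where $w<0$:
\[
g_N(\eta;\theta)=G_N(\eta+i\pi;\theta)=\epsilon\sum_in_i\;,\qquad n_i=\frac1{1+x_ie^{-\eta}}\in(0,1)\;.
\]
Each $n_i$ is a Fermi function of $\eta-\ln x_i$. With primes denoting $\partial_\eta$, we have $n_i'=n_i(1-n_i)\in[0,1/4]$ and $n_i''=n_i'(1-2n_i)$. In particular
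\begin{equation}\label{monotone}
0\le g_N'\le\frac1{4t_f}\;.
\end{equation}
Substituting $x_i=e^\eta(1-n_i)/n_i$, we find that the singular interaction disappears pair by pair:
\begin{equation}\label{pair}
\frac{n_i'\,x_i}{x_i-x_j}+\frac{n_j'\,x_j}{x_j-x_i}=n_in_j\,\frac{(1-n_i)^2-(1-n_j)^2}{n_j-n_i}=n_i'\,n_j+n_j'\,n_i\;.
\end{equation}

Fix $\xi\in\mathbb R$ and let $c=g_N(\xi;0)$. We follow $g_N$ along a deterministic straight line, and set
\[
\eta(\theta)=\xi+\theta\Big(c-\frac\epsilon2\Big)\;,\qquad X_N(\theta)=g_N(\eta(\theta);\theta)-c\;.
\]
It\^o's formula, with Eqs.~\eqref{langevinx} and \eqref{pair}, gives
\[
dX_N=\epsilon\sum_in_i'\Big[c-\frac\epsilon2-\epsilon\sum_{j(\ne i)}n_j+\frac\epsilon2(1-2n_i)\Big]d\theta-\epsilon^{3/2}\sum_in_i'\,d\tilde W_i\;.
\]
The bracket equals $c-g_N=-X_N$ for every $i$. Thus
\begin{equation}\label{key}
dX_N=-g_N'\,X_N\,d\theta-\epsilon^{3/2}\sum_in_i'\,d\tilde W_i\;,\qquad X_N(0)=0\;.
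\end{equation}
All the coefficients are bounded, and $g_N'\ge0$. Applying It\^o's formula to $X_N^2$ and averaging, we obtain
\begin{equation}\label{bound}
\big\langle X_N(\theta)^2\big\rangle=\int_0^\theta\Big\langle-2g_N'X_N^2+\epsilon^3\sum_i(n_i')^2\Big\rangle\,d\theta'\le\frac{\theta}{16\,t_f^3\,N^2}\;.
\end{equation}
This holds for every $N$, $\xi$, $\theta$ and $\vec a$. It is the only probabilistic estimate that we need.

\subsection{The large $N$ limit}

By the assumption in (ii), $g_N(\xi;0)$ converges to $g_0(\xi)=t_f^{-1}\int\mu_0(da)/(1+e^{a/t_f-\xi})$. This function is smooth and increases from $0$ to $1/t_f$. Hence $\xi\mapsto\xi+\theta g_0(\xi)$ is an increasing diffeomorphism of $\mathbb R$, and we can define a smooth function $g$ by
\begin{equation}\label{gdef}
g\big(\xi+\theta g_0(\xi);\theta\big)=g_0(\xi)\;.
\end{equation}
Fix $\theta$. The bound \eqref{bound} is summable in $N$, so $X_N(\theta)\to0$ almost surely, however the different $N$ are coupled. Moreover $c\to g_0(\xi)$ and $\eta(\theta)\to\xi+\theta g_0(\xi)$. By the Lipschitz bound \eqref{monotone}, almost surely $g_N(\eta;\theta)\to g(\eta;\theta)$ for all rational $\eta$, and therefore for all real $\eta$.

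Weak convergence follows by the usual continuity argument for Stieltjes transforms. Regard $\mu_{N,t}$ as a measure on the compact interval $[-\infty,\infty]$. The Green's function of any limit point equals $g$ on the middle line. Since $g(-\infty;\theta)=0$ and $g(+\infty;\theta)=1/t_f$, the limit point has no mass at $\pm\infty$. Its Green's function is holomorphic, so it is fixed by $g$. It in turn fixes the measure, because $t_fG/w$ is the Stieltjes transform in the variable $x$. So there is just one limit point $\mu_t$, and it is deterministic. The kernel in Eq.~\eqref{green} is bounded and continuous in $\lambda$ for each $y\in\Sigma$, so $G_N\to G$ on $\Sigma$. The averages converge by dominated convergence.

On the middle line, Eq.~\eqref{gdef} is the second equation in \eqref{burgers}, and its $\theta$-derivative is the first. It remains to continue them analytically.

The functions $G(\,\cdot\,;\theta)$ are locally bounded in $\Sigma$, uniformly in $\theta$. By Vitali's theorem they depend continuously on $\theta$, locally uniformly in $y$. The holomorphic function $G-G_0+\int_0^\theta G\,\partial_yG\,d\theta'$ vanishes on the middle line, hence everywhere. This is Burgers' equation.

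For the second equation, move $y$ vertically down from the middle line, and write $\xi=y-\theta G(y;\theta)$. The identity $G=G_0(\xi)$ persists as long as $\xi\in\Sigma$. By Eq.~\eqref{green}, the imaginary part of any Green's function is negative precisely below the middle line. Applying this to $G$ and then to $G_0$ gives
\begin{equation}\label{trap}
\im y\le\im\xi<\pi\qquad\text{for}\quad0<\im y<\pi\;.
\end{equation}
So $\xi$ cannot leave $\Sigma$ before $y$ does. The upper half of the strip follows by reflection, and (ii) is proved.

\section{Particle density in the flat-to-flat case}\label{sec:flat}

\subsection{A single equation for all times}

Now $\mu_0$ is uniform on $[0,1]$, and $G_0(\xi)=\ln(1-e^\xi)-\ln(1-Te^\xi)$ with principal logarithms. The identity $G=G_0(\xi)$ gives
\begin{equation}\label{curve}
e^\xi+e^G=1+T\,e^{\xi+G}\;.
\end{equation}
Since $e^\xi=wH^\theta$, this is Eq.~\eqref{Heq}.

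Take $0<\im y<\pi$ and introduce
\[
v=\frac{\xi-G}2=\frac{y-(1+\theta)G}2\;,\qquad s=\frac{ry-1/2}{t_f}\;,\qquad u=\frac{\xi+G}2-\frac1{2t_f}\;.
\]
The relation $ry=r\xi+tG$ says that $u=s+\kappa v$. Dividing Eq.~\eqref{curve} by $2e^{(\xi+G)/2}$, we get
\begin{equation}\label{cosh}
\cosh v=\sqrt T\,\cosh u\;,\qquad u=s+\kappa v\;.
\end{equation}
The relevant root has $0<\im v<\pi/2$. The lower bound holds because $\im G<0$. For the upper bound, write $2\im v=\im\xi-\arg(1-e^\xi)+\arg(1-Te^\xi)$. By Eq.~\eqref{trap}, both arguments lie in $(\im\xi-\pi,0)$.

The imaginary part of $v$ carries the density. Indeed, $(1-e^{-\zeta})^{-1}-\zeta^{-1}$ is real for real $\zeta$ and has a bounded derivative in $|\im\zeta|\le\pi$. For $y=(\lambda+i\gamma)/r$ and $\gamma\downarrow0$, Eq.~\eqref{green} and $1+\theta=t_f/r$ therefore give, uniformly in $\lambda$,
\begin{equation}\label{poisson}
\frac2\pi\im v=\frac1\pi\int\frac{\gamma\;\mu_t(d\lambda')}{(\lambda-\lambda')^2+\gamma^2}+O(\gamma)\;.
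\end{equation}

\subsection{The density and its support}

We solve Eq.~\eqref{cosh} for real $s$ and $v=V+i\phi$ with $0\le\phi\le\pi/2$. With $U=s+\kappa V$, its real and imaginary parts are
\begin{equation}\label{reim}
\cosh V\cos\phi=\sqrt T\cosh U\cos\kappa\phi\;,\qquad\sinh V\sin\phi=\sqrt T\sinh U\sin\kappa\phi\;.
\end{equation}
The first equation excludes $\phi=\pi/2$. We will also use the following observation. Suppose that $ds=0$ but $dv\ne0$ at some point of a smooth family of solutions. Differentiating Eq.~\eqref{cosh}, and then using $\cosh^2v-\sinh^2v=1$, we find at that point
\begin{equation}\label{critical}
\sinh v=\kappa\sqrt T\sinh u\;,\qquad\sinh^2u=\frac{T^{-1}-1}{1-\kappa^2}=S(0)^2\;.
\end{equation}
In particular $\sinh v$ is real, so $\phi=0$. There are now two cases.

\begin{itemize}
\item {\it Roots with $\phi>0$.} Eq.~\eqref{reim} reads $\cosh V=\sqrt TA\cosh U$ and $\sinh V=\sqrt TB\sinh U$. This is equivalent to $\phi\le\phi_*$ and $(\sinh U,\sinh V)=\pm(S,\sqrt TBS)$. Hence $s=\pm\Phi(\phi)$. By the observation, $\Phi'$ does not vanish on $(0,\phi_*)$. Since $\Phi(0)>0=\Phi(\phi_*)$, the function $\Phi$ is strictly decreasing. Thus $|s|<\Phi(0)$ and $\phi=\Phi^{-1}(|s|)$.

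\item {\it Roots with $\phi=0$.} Up to the symmetry $(s,v)\to(-s,-v)$, we have $U=\arccosh(T^{-1/2}\cosh V)>|V|$. As a function of $V$, $s=U-\kappa V$ tends to $+\infty$ at both ends. At its minimum Eq.~\eqref{critical} holds, so the minimum is $\Phi(0)$. Thus $|s|\ge\Phi(0)$.
\end{itemize}

For a given real $s$, all these roots therefore have the same imaginary part. It is $\Phi^{-1}(|s|)$ if $|s|<\Phi(0)$, and zero otherwise.

Now let $\gamma\downarrow0$ at fixed $\lambda$. Then $v$ stays bounded, because $\sinh|\re v|\le\cosh(|s|+|\kappa\re v|)$ and $|\kappa|<1$. Its limit points are roots of Eq.~\eqref{cosh} with $s=(\lambda-1/2)/t_f$, so $\im v$ converges to the value just found. Integrate Eq.~\eqref{poisson} against a continuous function of compact support, and use bounded convergence on the left. We conclude that $\mu_t$ has the density $\rho=\frac2\pi\lim\im v$. This proves Eqs.~\eqref{edges} and \eqref{density}, and completes the proof of the theorem.

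\medskip
To compare the edges with Ref.~\cite{GMS}, let $\sinh U_0=S(0)$ and $\sinh V_0=\kappa\sqrt T\,S(0)$. Then $t_f\Phi(0)=t_f(U_0+V_0)-2tV_0$. Using $\cosh V_0=\sqrt T\cosh U_0$, we have
\[
\cosh(U_0+V_0)=\frac{1-\kappa T}{\sqrt T\,(1-\kappa)}\;,\qquad\cosh2V_0=\frac{1+\kappa^2-2T\kappa^2}{1-\kappa^2}\;.
\]
Since $U_0>|V_0|$ and $V_0$ has the sign of $\kappa$, it follows that
\begin{equation}\label{edges2}
\lambda_\pm=\frac12\pm\left[t_f\arccosh\frac{t_f+T(t_f-2t)}{2\sqrt T\,(t_f-t)}-{\rm sgn}(2t-t_f)\;t\,\arccosh\frac{(t_f-t)^2+t^2-T(t_f-2t)^2}{2t(t_f-t)}\right].
\end{equation}
This is the formula of Ref.~\cite{GMS}. The sign factor is not displayed there, and it shows that the second $\arccosh$ must be taken on its negative branch when $t<t_f/2$.

\subsection{The special times $\theta=1,2,3$}

The function $\Phi$ is even in $\kappa$, so $\rho(\lambda;t)=\rho(\lambda;t_f-t)$. Take $\lambda$ between the edges. For $t=t_f/2$ we have $\kappa=0$, hence $V=0$, and Eq.~\eqref{reim} gives
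\[
\rho(\lambda;t_f/2)=\frac2\pi\arccos\Big(\sqrt T\cosh\frac{\lambda-1/2}{t_f}\Big)\;.
\]
For the other two times, put $x=e^{\lambda/r}$. By Eq.~\eqref{Heq} and the definition of $v$, any limit point of $H$ as $\gamma\downarrow0$ is a root of $xH^{\theta+1}-xTH^\theta-H+1$ with argument $\pi\rho/(1+\theta)\in(0,\pi/2)$.

For $\theta=2$ this cubic has only one root in the upper half-plane. Cardano's formula gives
\[
\rho(\lambda;2t_f/3)=\frac3\pi\arctan\frac{\sqrt3\,(c_+-c_-)}{2T/3+c_++c_-}\;,\qquad c_\pm=\Big(q\pm\sqrt{q^2-p^3}\Big)^{1/3}\;,
\]
with real cube roots, $p=\frac{T^2}9+\frac1{3x}$ and $q=\frac{3-T}{6x}-\frac{T^3}{27}$.

For $\theta=3$, factor the monic quartic as $(z^2-\sigma z+P)(z^2-\sigma'z+P')$, where $\sigma=2\re H>0$ and $P=|H|^2$. Let $m=P+P'$. Comparing coefficients gives $\sigma+\sigma'=T$, $\sigma\sigma'=-m$ and $\sigma P'+\sigma'P=PP'=1/x$. Hence $m$ is the unique positive root of the cubic $x^2m^3-(4-T)xm-(1+T^2x)$, and
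\[
\rho(\lambda;3t_f/4)=\frac4\pi\arccos\left(\frac\sigma2\sqrt{\frac{2\sigma-T}{\sigma m-1/x}}\right)\;,\qquad\sigma=\frac T2+\sqrt{\frac{T^2}4+m}\;.
\]

\subsection{Moments}

The support is compact, so $t_fG=\sum_{k\ge0}m_kw^{-k}$ for large $|w|$, where $m_k=\int e^{k\lambda/r}\mu_t(d\lambda)$. Put $z=e^{-\xi}/T$ and $F(z)=1+(1-T)z/(1-z)$. Equation \eqref{curve} becomes $G=1/t_f+\ln F(z)$, with $z=w^{-1}T^{-1-\theta}F(z)^\theta$. For $k\ge1$ and $\theta>0$, Lagrange inversion gives
\[
m_k=\frac{t_f\,T^{-k(1+\theta)}}{k\theta}\,[z^k]F(z)^{k\theta}=\frac{t_f\,T^{-k(1+\theta)}}{k\theta}\sum_{j=1}^k\binom{k\theta}j\binom{k-1}{j-1}(1-T)^j\;.
\]
These are the moments that Ref.~\cite{GMS} computes recursively.

\section{Relation to other approaches}\label{sec:other}

\noindent{\it Dynamical methods.} The closest argument that we know is that of Ref.~\cite{LDNR}, where real characteristics serve to prove uniqueness after a limiting path has been extracted by compactness. Equation \eqref{bound} compares the particle system directly with the explicit solution. We therefore need no tightness in path space, no weak formulation of the limiting equation and no uniqueness theorem for it.

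At finite $N$, characteristics were used by Huang and Landon \cite{HL} and by von Soosten and Warzel \cite{vSW}, building on an observation of Pastur \cite{Pastur}. Those works aim at much finer, local information. Their characteristics are complex and approach the spectrum, which calls for stopping times and Gr\"onwall estimates. Our line stays at a distance $\pi$ from the poles of $G_N$ at all times, and the sign of $g_N'$ makes both tools unnecessary.

\medskip
\noindent{\it Fixed-time methods.} For rational $\theta$, Eq.~\eqref{Heq} is, up to a change of variables, the spectral curve of the torus knot matrix model. Brini, Eynard and Mari\~no \cite{BEM} derived it from the saddle-point equations, and expanded it by Lagrange inversion as we did above. For $\theta=1$, Forrester \cite{Forrester} obtained the density from exact moments, using Schur function averages and little $q$-Jacobi polynomials. Contour integrals for exponential moments of non-intersecting Brownian motions with drift appear in Ref.~\cite{Ahn}. For general boundary data, the limit shape is characterised through large deviations \cite{Guionnet}.

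\medskip
\noindent{\it Parametric densities.} Reading off a density from the curve on which the characteristic map is real is a standard device \cite{Biane}. For Gaussian matrices with an equally spaced source, parametric descriptions in the spirit of Eq.~\eqref{density} are given in Refs.~\cite{CW,MM}.

\section{Summary and outlook}\label{sec:summary}

For vicious bridges with a flat final configuration, we have derived the large $N$ results of Ref.~\cite{GMS} from the exact equation \eqref{key}, without assuming self-averaging. In the flat-to-flat case, the real and imaginary parts of Eq.~\eqref{cosh} then give the density and its edges at all intermediate times.

The flat final configuration enters at one place only, where it turns the Karlin--McGregor determinant into a Vandermonde product and so makes the drift a sum over pairs. It would be interesting to find other constrained ensembles with an identity like Eq.~\eqref{pair}. Finer questions, such as the position of the outermost particle or the pointwise convergence of the finite $N$ density, require information close to the support and are not addressed here.

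\end{document}
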